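# Superlinear convergence by restarting: exact Jacobi-Davidson with full projection for Hermitian matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The variant JDV of the Jacobi-Davidson method restricts the correction equation to the orthogonal complement of the whole search subspace. It has been observed to be slow when this subspace is not a Krylov subspace. We ask what a restart with several Ritz vectors does in that situation.

Suppose that the matrix is Hermitian, the smallest Ritz value is followed, the $\ell$ lowest Ritz vectors are retained, and the first correction equation of each cycle is solved exactly. We prove that, from every starting subspace, the Ritz value converges to an eigenvalue, superlinearly from cycle to cycle. If the initial Ritz value lies within a quarter of the gap above a simple smallest eigenvalue, then the number of cycles needed grows at most logarithmically with the ratio of spread to gap. Discarding search vectors can therefore give an exponential gain: we construct problems that take $N$ exact solves without restart and $O(\ln N)$ with restart. We also treat Galerkin inner solvers when a restart follows every step.

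**Keywords:** Eigenvalues and eigenvectors, Jacobi-Davidson method, thick restart, superlinear convergence

**AMS subject classification:** 65F15

## 1 Introduction

Consider the eigenvalue problem $Ax=\lambda x$ for a large Hermitian matrix $A$ with eigenvalues $\lambda_1\le\dots\le\lambda_n$. A subspace method for the lower end of the spectrum computes the smallest Ritz value $\theta$ with respect to a search subspace $\mathcal V$, a unit Ritz vector $u$, and the residual $r=Au-\theta u$. The Jacobi-Davidson method (JD) [10] then expands $\mathcal V$ with a solution of

$$(I-uu^*)(A-\theta I)t=-r,\qquad t\perp u. \tag{1}$$

Genseberger and Sleijpen [5] studied the variant JDV, which uses

$$(I-P)(A-\theta I)t=-r,\qquad t\perp\mathcal V, \tag{2}$$

where $P$ is the orthogonal projection on $\mathcal V$. The attraction of (2) is that it may be better conditioned than (1).

They proved that exact JD and exact JDV coincide, as long as JD expands, if the process starts from a Krylov subspace. The same holds after a restart with Ritz vectors from a Krylov subspace. For other starting subspaces their experiments, in which no restarts are reported, suggest that JDV converges only linearly.

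What does a restart with several Ritz vectors do when the subspace is *not* a Krylov subspace? The retained vectors need not span a Krylov subspace, and all but the first may be far from any eigenvector. One would expect a slow method to become slower. We show that the restart instead restores superlinear convergence.

We retain the $\ell$ lowest Ritz vectors, for a fixed $\ell\ge2$. When $\lambda_1<\lambda_2$ we put

$$\kappa\equiv\frac{\lambda_n-\lambda_1}{\lambda_2-\lambda_1},\qquad L\equiv\ell\ln(1+\kappa).$$

If the first correction equation of each cycle is solved exactly, the results are these.

- For every starting subspace, the smallest Ritz values $\theta_j$ at the restarts converge superlinearly to an eigenvalue, which need not be $\lambda_1$. No simplicity or separation is assumed (Th. 1).
- If $\lambda_1<\lambda_2$ and $\theta_0-\lambda_1\le(\lambda_2-\lambda_1)/4$, then $\theta_m-\lambda_1\le(CL/m)^m(\theta_0-\lambda_1)$ for $m\ge L$, with an absolute constant $C$ (Th. 2). For $\ell=2$ this is sharp up to the value of $C$, if a cycle may contain one further, freely chosen vector (Th. 3).
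- There are problems of order $N+2$ on which JDV without restart has to fill the whole space to reach a given accuracy, whereas $O(\ln N)$ steps suffice if it is restarted after every step (Cor. 1).

The closest work we know of is by Huang [6]. There the correction equation is projected against selected Ritz vectors. This is justified under the assumption that their residuals are small, and the slowness of JDV is attributed to the failure of that assumption. The analysis uses a fixed target and includes interior eigenvalues. For the smallest Ritz value and the shift $\theta$, our results show that the other retained Ritz vectors need not be accurate at all. Wu and Pang [11] characterize the solvability of (2).

Our starting point is the monotonicity of the retained Ritz values. Crouzeix, Philippe and Sadkane [2] used it to prove convergence of Davidson's method, and Aishima [1] applied it to restarted Lanczos and JD. We show that the decrease of these values controls exactly the term by which (2) differs from (1).

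There is also an analogy with quasi-Newton methods. These have to be accurate only along the step [3], and determinant estimates give rates for them of the same form as in Th. 2 [9]. For GMRES a shorter restart can beat a longer one [4], but it cannot beat the full method.

The plan is as follows. In §2 we describe the restarted process and a linear model of it. Two examples follow in §3. The main results are proved in §4, and approximate solves are treated in §5. Exact arithmetic is assumed throughout.

## 2 The framework: restarted JDV

We use the minimax and interlacing properties of Ritz values [8] without further comment. We also need Temple's inequality. If $A$ has no eigenvalue in $(a,b)$ and $y\ne0$ has Rayleigh quotient $\rho$, then for every real $\sigma$

$$(\rho-a)(b-\rho)\|y\|^2\le\|(A-\rho I)y\|^2\le\|(A-\sigma I)y\|^2. \tag{3}$$

The first inequality expresses that $(A-aI)(A-bI)$ is positive semidefinite.

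### 2.1 One cycle

Fix $\ell$ with $2\le\ell<n$. Cycle $j$ starts from an $\ell$-dimensional subspace $\mathcal V_j$ and has four stages.

1. Compute the smallest Ritz value $\theta_j$, a unit Ritz vector $u_j$ and its residual $r_j$. Stop if $r_j=0$.
2. Let $t_j$ solve (2). If there is no solution, the operator in (2) is singular on $\mathcal V_j^\perp$. In that case take a nonzero $t_j\perp\mathcal V_j$ in its kernel.
3. Choose any subspace $\mathcal W_j\supseteq\mathcal V_j+\operatorname{span}(t_j)$.
4. Let $\mathcal V_{j+1}$ be spanned by orthonormal Ritz vectors for the $\ell$ smallest Ritz values with respect to $\mathcal W_j$.

We call this process *restarted JDV*. In the usual implementation $\mathcal W_j$ is produced by further JDV steps, exact or not. A cycle is *short* if $\mathcal W_j=\mathcal V_j+\operatorname{span}(t_j)$.

Within one cycle we drop the index $j$ and use primes for $j+1$. Put $h\equiv u+t$, or $h\equiv t$ in the exceptional case of stage 2. Let $c$ and $\rho$ be the Rayleigh quotients of $t$ and $h$, and let $s\equiv PAt$. Then

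$$(A-\theta I)h=s\in\mathcal V,\qquad(\theta-\rho)\|h\|^2=(c-\theta)\|t\|^2. \tag{4}$$

The first identity restates stage 2. For the second, note that $h^*s=u^*s=r^*t$, while (2) gives $t^*r=-(c-\theta)\|t\|^2$. In the exceptional case $\rho=c=\theta$.

### 2.2 Accurate starting vectors: a linear model

The examples are easiest to describe in the limit where $u_0$ tends to an eigenvector.

Let $\mathcal H$ be a real finite-dimensional space with inner product $\langle\cdot,\cdot\rangle$, norm $|\cdot|$ and orthogonal projections $\Pi_{\mathcal X}$. Let $T$ be self-adjoint and positive definite on $\mathcal H$. We take $y^*z\equiv\langle Ty,z\rangle$ as the Euclidean inner product and adjoin a unit vector $x$ that is Euclidean-orthogonal to $\mathcal H$. Define

$$Ax=0,\qquad A=T^{-1}\ \text{ on }\mathcal H.$$

Then $A$ is symmetric and $y^*Az=\langle y,z\rangle$ on $\mathcal H$. Moreover $\lambda_1=0$, and $\kappa$ is the condition number of $T$.

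A *state* $(e,\mathcal U)$ consists of a subspace $\mathcal U\subset\mathcal H$ and a vector $e\in\mathcal H$ with $\Pi_{\mathcal U}e=0$. A step of the model is

$$t=e-\Pi_{T\mathcal U}\,e,\qquad\mathcal X=\mathcal U+\operatorname{span}(t),\qquad e'=e-\Pi_{\mathcal X}e. \tag{5}$$

We allow one extra independent vector to be added to $\mathcal X$ before $e'$ is formed. Without restart we put $\mathcal U'=\mathcal X$. With restart, for $\ell=2$, we let $\mathcal U'$ be the eigenspace of $\Pi_{\mathcal X}T|_{\mathcal X}$ for its largest eigenvalue, which is required to be simple.

The vector $t$ is Euclidean-orthogonal to $\mathcal U$. It is nonzero if $e\ne0$, because $e=Ty$ with $y\in\mathcal U$ implies $\langle Ty,y\rangle=0$.

**LEMMA 1** *Let $(e_j,\mathcal U_j)$, $0\le j\le m$, be successive states of the model with $e_j\neq0$. Run exact JDV from $\operatorname{span}(x+\varepsilon e_0)+\mathcal U_0$, with the same extra vectors and restarts. Then $\theta_j/\varepsilon^2\to|e_j|^2$ as $\varepsilon\to0$, for $0\le j\le m$.*

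*Proof.* Say that $\mathcal V=\mathcal V(\varepsilon)$ *approaches* the state $(e,\mathcal U)$ if it has a basis

$$b=x+\varepsilon e+o(\varepsilon),\quad y_1+o(1),\ \dots,\ y_k+o(1),$$

where the $y_i$ form a basis of $\mathcal U$. After rescaling $b$ and subtracting multiples of it from the other vectors, we may assume that all error terms lie in $\mathcal H$.

The smallest Ritz value is $O(\varepsilon^2)$, while Rayleigh quotients on $\mathcal H$ are at least $\lambda_2$. So the Ritz vector is a multiple of $b+y$ with $y\in\mathcal V\cap\mathcal H$. Since $\Pi_{\mathcal U}e=0$, the condition $y^*(A-\theta I)(b+y)=0$ gives $|y|^2-\theta\|y\|^2=o(\varepsilon)|y|$. Hence $y=o(\varepsilon)$, and

$$u=x+\varepsilon e+o(\varepsilon),\qquad\theta=\varepsilon^2|e|^2+o(\varepsilon^2),\qquad r=\varepsilon Ae+o(\varepsilon).$$

Let $\mathcal Y$ be the Euclidean complement of $\mathcal U$ in $\mathcal H$. It is also the complement of $T\mathcal U$ for $\langle\cdot,\cdot\rangle$. The operator in (2) tends to the compression of $A$ to $\mathcal Y$, which is positive definite. The solution of (2) is therefore $-\varepsilon\Pi_{\mathcal Y}e+o(\varepsilon)$, and $\Pi_{\mathcal Y}e$ is the vector $t$ in (5). Thus the expanded subspace approaches $(e',\mathcal X)$.

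Its Ritz values tend to $0$ and to the reciprocals of the eigenvalues of $\Pi_{\mathcal X}T|_{\mathcal X}$. At a restart the second limiting Ritz value is simple, so the span of the second Ritz vector tends to $\mathcal U'$. With or without restart, the next subspace approaches $(e',\mathcal U')$. Induction completes the proof. □

## 3 Two examples

The first example shows how slow JDV can be without restart. The second puts a limit on what a restart can achieve.

### 3.1 Slow convergence without restart

**PROPOSITION 1** *For every $N\ge2$ there is a real symmetric matrix of order $N+2$, with $\lambda_1=0$ and $\kappa\le63N$, with the following property. There are two-dimensional starting subspaces, with $\theta_0>0$ arbitrarily small, for which exact JDV without restart satisfies*

$$\theta_j>(1-j/N)\,\theta_0\qquad(1\le j<N).$$

*Proof.* Let $\mathcal H$ have an orthogonal basis $v,p_0,\dots,p_{N-1}$ with $|v|^2=8/3$, $|p_0|^2=4/3$ and $|p_k|=1$ for $k\ge1$. With $q=-1/2$, put

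$$t_i=v+\sum_{k=0}^iq^{i-k}p_k,\qquad e_j=4\sum_{k=j}^{N-1}p_k\quad(j\ge1),\qquad e_0=3p_0+e_1.$$

Summing geometric series gives

$$\langle t_j,t_i\rangle=\tfrac83+\tfrac43q^{i-j}=\langle e_j,t_i\rangle\qquad(i\ge j\ge0). \tag{6}$$

Define $T$ by declaring $\sqrt N\,v,t_0,\dots,t_{N-1}$ orthonormal in the Euclidean inner product. Let

$$\mathcal U_j=\operatorname{span}(v,t_0,\dots,t_{j-1})=\operatorname{span}(v,p_0,\dots,p_{j-1}).$$

The Euclidean complement of $\mathcal U_j$ is $\mathcal Y_j=\operatorname{span}(t_i\mid i\ge j)$, and (6) says that $t_j=\Pi_{\mathcal Y_j}e_j$. Also $e_{j+1}=e_j-\Pi_{\mathcal U_{j+1}}e_j$. So the $(e_j,\mathcal U_j)$ are the states of the model without restart. Since $|e_0|^2=16N-4$ and $|e_j|^2=16(N-j)$ for $j\ge1$, Lemma 1 gives the inequalities for $\theta_j$.

It remains to estimate $\kappa$. For $y=\xi v+\sum a_it_i$ put $\zeta=\xi+\sum a_i$. Then

$$\|y\|^2=\xi^2/N+\|a\|^2,\qquad|y|^2=\tfrac83\zeta^2+\tfrac43\sum_{i,k}q^{|i-k|}a_ia_k.$$

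The last term is a Toeplitz form with symbol $|1-qz|^{-2}$, $|z|=1$. It therefore lies between $\frac49\|a\|^2$ and $4\|a\|^2$. By Cauchy-Schwarz, $\zeta^2\le2N\|y\|^2$ and $\|y\|^2\le2\zeta^2+3\|a\|^2$. Hence

$$\tfrac4{27}\|y\|^2\le|y|^2\le(\tfrac{16}3N+4)\|y\|^2,$$

and $\kappa\le36N+27\le63N$. □

### 3.2 No cubic estimate with restart

An exact JD step adds the vector of Rayleigh quotient iteration to the subspace. Near a simple $\lambda_1$ it therefore satisfies $\theta_1-\lambda_1\le C(\theta_0-\lambda_1)^3$, with $C$ independent of the subspace. Restarted JDV has no such estimate, even over many cycles.

**PROPOSITION 2** *Let $A=\operatorname{diag}(0,1,1,2,2)$, let $\ell=2$, and use short cycles. There are starting subspaces $\mathcal V_0(\varepsilon)$ such that, as $\varepsilon\to0$, we have $\theta_0\to0$ while $\theta_m/\theta_0$ has a positive limit for every $m$.*

*Proof.* Here $\dim\mathcal H=4$ and $T$ satisfies a quadratic equation. Orthogonality and adjoints refer to $\langle\cdot,\cdot\rangle$. Call a state $(e,\operatorname{span}(v))$ *regular* if $\langle e,Tv\rangle\ne0$ and $v,Tv,e,Te$ span $\mathcal H$.

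Regular states exist. Take for $v$ a unit vector that is not an eigenvector, and put $e=Tv-\langle Tv,v\rangle v+z$. Here $z\ne0$ is orthogonal to $v$ and $Tv$ and is not an eigenvector. By Lemma 1 it suffices to show that a short cycle preserves regularity.

We have $t=e-\alpha Tv$ with $\alpha\ne0$. As $\operatorname{span}(v,Tv)$ is invariant, regularity gives $\mathcal X+T\mathcal X=\mathcal H$. So $E\equiv(I-\Pi_{\mathcal X})T|_{\mathcal X}$ is injective, and $e'=\alpha Ev$.

Let $T_{\mathcal X}=\Pi_{\mathcal X}T|_{\mathcal X}$. Since $\langle Tv,t\rangle=0$ but $\langle v,t\rangle=-\alpha\langle Tv,v\rangle\neq0$, the vector $v$ is not an eigenvector of $T_{\mathcal X}$. Thus $T_{\mathcal X}$ has two distinct eigenvalues, and $v=av'+bf$ with $ab\ne0$, where $v'$ is the retained and $f$ the discarded eigenvector. By the quadratic equation, $E^*E$ is a polynomial in $T_{\mathcal X}$, so $Ev'\perp Ef$. Therefore

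$$\langle e',Tv'\rangle=\alpha a|Ev'|^2\ne0.$$

The planes $\operatorname{span}(v',Ev')$ and $\operatorname{span}(f,Ef)$ are orthogonal and invariant under $T$. The component of $e'$ in the second plane is $\alpha bEf$. This is not an eigenvector of $T$, since otherwise $f$ would be one and $Ef$ would vanish. Hence $v',Tv',e',Te'$ span $\mathcal H$. □

## 4 Exact solves after a restart

### 4.1 Starting with any subspace

By (4), a solution $t$ of (2) satisfies (1) up to the error $(I-uu^*)s$. The next lemma shows that this error can be large relative to $t$ only if the retained Ritz values decrease substantially.

Let $\theta=\theta^{(1)}\le\dots\le\theta^{(\ell)}$ be the Ritz values with respect to $\mathcal V$, and put

$$D_j\equiv\sum_{i=1}^\ell\big(\theta_j^{(i)}-\theta_{j+1}^{(i)}\big),\qquad\beta\equiv\frac{\|s\|}{\|t\|}.$$

Every term in $D_j$ is non-negative, and

$$\sum_jD_j\le\ell(\lambda_n-\lambda_1). \tag{7}$$

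Let $\nu$ be the largest Ritz value with respect to $\mathcal V+\operatorname{span}(t)$. Then $\nu\ge\max(c,\theta^{(\ell)})$.

**LEMMA 2** *For any nonzero expansion vector $t\perp\mathcal V$, whether or not it solves (2),*

$$c\ge\theta^{(\ell)}-D\qquad\text{and}\qquad\beta^2\le(c-\theta')D.$$

*Proof.* Let $M$ be the compression of $A$ to $\mathcal V+\operatorname{span}(t)$. Its $\ell$ smallest eigenvalues have sum $\sum_i\theta^{(i)}+c-\nu$. Passing to $\mathcal W$ can only lower them, so $\nu-c\le D$. This gives the first claim.

The spectrum of $M$ lies in $[\theta',\nu]$, and $\|Mt\|^2=(c^2+\beta^2)\|t\|^2$. Therefore

$$0\le t^*(M-\theta'I)(\nu I-M)t=\big((c-\theta')(\nu-c)-\beta^2\big)\|t\|^2,$$

which gives the second. □

**THEOREM 1** *Let $A$ be Hermitian and let $\mathcal V_0$ be any $\ell$-dimensional subspace. Either restarted JDV stops at an eigenpair, or the $\theta_j$ decrease to an eigenvalue $\lambda$ of $A$ and*

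$$\theta_{j+1}-\lambda\le\omega_j(\theta_j-\lambda)\qquad\text{with}\quad\omega_j\ge0,\quad\sum_j\omega_j<\infty.$$

*For large $j$ one may take $\omega_j=4D_j/(\lambda_+-\lambda)$, where $\lambda_+$ is the smallest eigenvalue larger than $\lambda$.*

*Proof.* Put $w=\|t\|^2/\|h\|^2\le1$. By (4), $\theta-\rho=w(c-\theta)$. Since $t$ and $h$ lie in $\mathcal W$, both $c$ and $\rho$ are at least $\theta'$. Hence

$$\theta'\le\rho\le\theta+(\theta-\theta'). \tag{8}$$

Lemma 2 now gives

$$\frac{\|(A-\theta I)h\|^2}{\|h\|^2}=w\beta^2\le D\big(\theta-\rho+w(\theta-\theta')\big)\le2D(\theta-\theta'). \tag{9}$$

Suppose that the process does not stop. The $\theta_j$ decrease to a limit $\lambda$. The right-hand side of (9) tends to zero, so $\lambda$ is an eigenvalue. We have $\lambda\le\theta_0<\lambda_n$ because $r_0\ne0$, so $\lambda_+$ exists.

By (8), $\rho_j\to\lambda$. For large $j$ we therefore have $\lambda_+-\rho\ge(\lambda_+-\lambda)/2$. Then (3), (8) and (9) yield

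$$\theta'-\lambda\le\rho-\lambda\le\frac{4D}{\lambda_+-\lambda}(\theta-\lambda). \tag{10}$$

For the finitely many other $j$ take $\omega_j=1$. Summability follows from (7). □

If $\theta_0<\lambda_2$, the limit is $\lambda_1$. Note that the restart enters only through (7). Without it, every step creates a new Ritz value whose later decrease can account for a large $\beta$.

### 4.2 Counting the cycles

Estimates (7) and (10) guarantee fast convergence only after about $\ell\kappa$ cycles. That does not yet separate the restarted method from Prop. 1. To replace $\kappa$ by $\ln\kappa$ we use determinants instead of traces, and we compare two successive corrections.

**THEOREM 2** *Let $\lambda_1<\lambda_2$ and $\theta_0-\lambda_1\le(\lambda_2-\lambda_1)/4$. Then (2) is uniquely solvable at the start of every cycle of restarted JDV, and after $m\ge1$ cycles*

$$\theta_m-\lambda_1\le10\,e^{3L}\Big(\frac{220\,L}{m}\Big)^m(\theta_0-\lambda_1),\qquad L=\ell\ln(1+\kappa).$$

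*In particular, the factor is at most $(CL/m)^m$ for $m\ge L$, and $O(L+\ln R)$ cycles reduce the error by a factor $R>1$. The constants are absolute.*

*Proof.* Shift and scale $A$ so that $\lambda_1=0$, $\lambda_2=1$ and $\lambda_n=\kappa$. Then $0\le\theta\le1/4$ in every cycle. Put $B=A+I$.

For a unit vector $y\perp u$ we have $y^*Ay+\theta\ge\lambda_1+\lambda_2=1$. Consequently

$$y^*(A-\theta I)y\ge\max\big(\tfrac12\|y\|^2,\ \tfrac27\,y^*By\big)\qquad\text{for all }y\perp u. \tag{11}$$

This proves unique solvability. With (4) it also gives $\rho\le\theta$.

Write $B_{\mathcal X}$ for the compression of $B$ to a subspace $\mathcal X$, and define

$$\tau^2\equiv t^*Bt,\qquad\mu\equiv\theta^{(\ell)}+1,\qquad\delta\equiv\ln\frac{\det B_{\mathcal V}}{\det B_{\mathcal V'}}.$$

All Ritz values decrease, so $\delta\ge0$, $\mu'\ge e^{-\delta}\mu$ and $\sum_j\delta_j\le L$. We first show the intermediate result

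$$\tau'^2\le220\,\delta\,e^{\delta+\delta'}\tau^2. \tag{12}$$

*Expansion with $t$.* Put $\chi=s^*B_{\mathcal V}^{-1}s/\tau^2$. By the Schur complement formula, the compression of $B$ to $\mathcal V+\operatorname{span}(t)$ has determinant $(c+1)(1-\chi)\det B_{\mathcal V}$. Its largest eigenvalue is $\nu+1$, and the product of the others is at least $\det B_{\mathcal V'}$. Thus

$$(c+1)(1-\chi)\ge e^{-\delta}(\nu+1).$$

From $\nu\ge c$ we get $\chi\le1-e^{-\delta}\le\delta$. From $\nu+1\ge\mu$ we get $c+1\ge e^{-\delta}\mu$. Hence

$$s^*B_{\mathcal V}^{-1}s\le\delta\tau^2,\qquad\|s\|^2\le\mu\delta\tau^2,\qquad\|t\|^2\le e^\delta\tau^2/\mu.$$

The last inequality, applied in the next cycle, gives $\|t'\|^2\le e^{\delta+\delta'}\tau'^2/\mu$. So

$$|t'^*s|\le\sqrt\delta\,e^{(\delta+\delta')/2}\,\tau\tau'. \tag{13}$$

*Expansion to $\mathcal W$.* Let $G$ be the compression of $B_{\mathcal W}^{-1}$ to $\mathcal V$. Then $G\ge B_{\mathcal V}^{-1}$, since $G^{-1}$ is a Schur complement in $B_{\mathcal W}$. By interlacing, $\det G$ is at most the product of the $\ell$ largest eigenvalues of $B_{\mathcal W}^{-1}$, which is $1/\det B_{\mathcal V'}$.

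So the eigenvalues of $B_{\mathcal V}^{1/2}GB_{\mathcal V}^{1/2}$ are at least $1$ and have product at most $e^\delta$. It follows that $G\le e^\delta B_{\mathcal V}^{-1}$, and

$$s^*B_{\mathcal W}^{-1}s\le\delta e^\delta\tau^2.$$

Decompose $h=\xi u'+y$ with $y\in\mathcal W$ and $y\perp u'$. Complete $u'$ to an orthonormal basis of Ritz vectors of $\mathcal W$. Each of the other Ritz pairs $(\vartheta,z)$ has $\vartheta\ge1$, and (4) gives $(\vartheta-\theta)z^*y=z^*s$. Since $(\vartheta+1)/(\vartheta-\theta)\le8/3$, we find

$$y^*By=\sum\frac{(\vartheta+1)|z^*s|^2}{(\vartheta-\theta)^2}\le\big(\tfrac83\big)^2s^*B_{\mathcal W}^{-1}s\le\big(\tfrac83\big)^2\delta e^\delta\tau^2. \tag{14}$$

Moreover $\|y\|^2\le h^*Ah=\rho\|h\|^2\le\|h\|^2/4$. Hence $|\xi|^2\ge\frac34\|h\|^2\ge\frac34$.

*The next correction.* Multiply the first identity of (4) by $t'^*$. As $t'\perp u'$, this gives

$$\xi\,t'^*r'=t'^*s-t'^*(A-\theta I)y.$$

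By (2) and (11) in the next cycle, $|t'^*r'|\ge\frac27\tau'^2$. Since $-B\le A-\theta I\le B$, the last term is at most $\tau'(y^*By)^{1/2}$ in modulus. With (13) and (14) we obtain

$$\tfrac{\sqrt3}{7}\,\tau'\le\tfrac{11}{3}\sqrt\delta\,e^{(\delta+\delta')/2}\,\tau,$$

which implies (12).

We now pass from (12) to the Ritz values. We may assume $r_m\ne0$, since otherwise $\theta_m=0$. If necessary we append a short cycle, so that $\tau_m$ and $\delta_m$ are defined. Multiplying (12) over $j<m$ and using the arithmetic-geometric mean inequality gives

$$\tau_m^2\le e^{2L}(220L/m)^m\tau_0^2.$$

By (4) and (11),

$$\tfrac12\|t\|^2\le t^*(A-\theta I)t\le\theta(1+\|t\|^2).$$

So $\|t\|\le1$, and (11) gives $\tau^2\le7\theta$. Conversely, (3) and (2) give

$$\tfrac34\theta\le\|r\|^2\le\|Bt\|^2\le(1+\kappa)\tau^2.$$

Use the first bound for $j=0$ and the second for $j=m$. Since $\frac{28}3(1+\kappa)\le10e^L$, the theorem follows. □

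We have not tried to optimize the constants. Applying Th. 2 to the problems of Prop. 1, for which $L=O(\ln N)$, gives the announced comparison.

**COROLLARY 1** *For every $N\ge2$ there are a real symmetric matrix of order $N+2$ and a two-dimensional starting subspace with the following property. To reduce $\theta_0-\lambda_1$ by a factor $N$, exact JDV without restart needs $N$ correction equations. If it is restarted after every step with the two lowest Ritz vectors, it needs $O(\ln N)$.* □

### 4.3 Sharpness of the rate

In the generality of Th. 2, neither the logarithm nor the power of $m$ can be improved.

**THEOREM 3** *Let $K\ge121$ and $m\ge17\ln K$. There are a real symmetric matrix with $\kappa\le K$ and a run of restarted JDV, with $\ell=2$ and $\dim\mathcal W_j=4$, that satisfies the assumptions of Th. 2 and*

$$\theta_m-\lambda_1\ge\Big(\frac{\ln K}{140\,m}\Big)^m(\theta_0-\lambda_1)>0.$$

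*Proof.* We use the model of §2.2. Define $\eta>0$, an acute angle $\varphi$, and numbers $a_j$ by

$$\eta^2=\frac{\ln K}{6(m+1)}\le\frac1{100},\qquad\tan\varphi=\frac{4\eta}{17},\qquad a_j=(1+3\eta^2)^j.$$

Let $v_0,\dots,v_m,g_{-1},\dots,g_m$ be an orthonormal basis of $\mathcal H$. Define unit vectors by $z_0=g_{-1}$ and

$$z_{j+1}=\sin\varphi\,z_j+\cos\varphi\,g_j,\qquad w_j=\cos\varphi\,z_j-\sin\varphi\,g_j.$$

Let $T$ be the self-adjoint operator determined by

$$Tv_j=a_j\big(v_j+\eta z_j+\tfrac14g_j\big),\qquad\langle Tg_i,g_i\rangle=\tfrac12a_i,\qquad\langle Tg_i,g_k\rangle=0\quad(i\ne k).$$

Scale the rows and columns belonging to $v_j$ and $g_j$ by $a_j^{-1/2}$. The matrix of $T$ becomes

$$\begin{pmatrix}I&F^{\mathrm T}\\F&\frac12I\end{pmatrix},\qquad F_{jj}=\tfrac14,\qquad|F_{j-k,j}|\le\eta\,a_1^{k/2}\sin^{k-1}\varphi\quad(k\ge1),$$

and all other entries of $F$ vanish. Summing over the diagonals gives $\|F\|\le3/8$. The scaled matrix thus has its spectrum in $[1/8,11/8]$. So $T$ is positive definite, and

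$$\kappa\le11(1+3\eta^2)^{m+1}\le11\sqrt K\le K.$$

We claim that, with $v_{j+1}$ as extra vector in cycle $j$, the states are $e_j=\sin^j\!\varphi\;z_j$ and $\mathcal U_j=\operatorname{span}(v_j)$. For such a state the vector $t$ in (5) is, modulo $v_j$, a nonzero multiple of $\frac{17}{16}z_j-\frac14\eta g_j$, and hence of $w_j$. Therefore $\mathcal X=\operatorname{span}(v_j,w_j,v_{j+1})$ and

$$z_j-\Pi_{\mathcal X}z_j=\sin\varphi\;z_{j+1}.$$

The vector $Tv_{j+1}$ is orthogonal to $v_j$ and $w_j$. So $v_{j+1}$ is an eigenvector of $\Pi_{\mathcal X}T|_{\mathcal X}$ with eigenvalue $a_{j+1}$. In the remaining block of order two, one diagonal entry is $a_j$, the other is at most $a_j/2$, and the off-diagonal entry has modulus at most $\eta a_j$. The eigenvalues of this block are at most $(1+2\eta^2)a_j<a_{j+1}$. Thus $v_{j+1}$ is retained, which proves the claim.

By Lemma 1, $\theta_m/\theta_0\to\sin^{2m}\varphi$ as $\varepsilon\to0$. Since $\sin^2\varphi\ge\eta^2/19\ge\ln K/(133m)$, any sufficiently small $\varepsilon$ will do. □

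The construction uses the freedom in stage 3. We do not claim that Th. 2 is sharp for short cycles.

### 4.4 Keeping the search subspace

Stage 3 allows $\mathcal W_j$ to contain all earlier search vectors. Nothing has to be discarded, then, provided that the projection in (2) involves only the $\ell$ lowest Ritz vectors. This is an instance of the general correction equation of [5, §2.2], and Ths. 1 and 2 apply to it. The number of projected vectors may also vary.

**COROLLARY 2** *Let $\mathcal S_{j+1}=\mathcal S_j+\operatorname{span}(t_j)$, where $t_j$ solves (2) with $\mathcal V$ spanned by the $\ell_j\ge2$ lowest Ritz vectors of $\mathcal S_j$. Let $\theta_j$ be the smallest Ritz value of $\mathcal S_j$. If $\lambda_1<\lambda_2$ and $\theta_0-\lambda_1\le(\lambda_2-\lambda_1)/4$, then*

$$\theta_m-\lambda_1\le\Big(\frac{4\kappa}{m}\max_{j<m}\ell_j\Big)^m(\theta_0-\lambda_1).$$

*Proof.* Regard step $j$ as a cycle with $\ell=\ell_j$ and $\mathcal W=\mathcal S_{j+1}$. By (8), $\rho\le(\lambda_1+\lambda_2)/2$. So (10) holds in every step, with $\lambda=\lambda_1$ and $\lambda_+=\lambda_2$. The $i$th Ritz value of $\mathcal S_j$ decreases with $j$, which gives $\sum_{j<m}D_j\le(\lambda_n-\lambda_1)\max_{j<m}\ell_j$. Now apply the arithmetic-geometric mean inequality. □

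For fixed $\kappa$, and uniformly in $n$, the mean reduction factor therefore tends to zero if only $o(m)$ vectors are projected out.

## 5 Approximate solves after a restart

Now let $t_j\perp\mathcal V_j$ be an approximate solution of (2), with inner residual

$$d_j\equiv(I-P_j)(A-\theta_jI)t_j+r_j,\qquad\eta_j\equiv\|d_j\|/\|r_j\|.$$

We assume the Galerkin condition $d_j\perp t_j$. It holds for conjugate gradients on $\mathcal V_j^\perp$ with initial guess zero, with or without preconditioning.

For JD with such a solver, the outer residual is known to follow the inner one near convergence [7]. Restarted JDV acquires the same property.

**THEOREM 4** *Let $\theta_0<\lambda_2$ and use short cycles. Suppose that $d_j\perp t_j$ and $\eta_j\le\eta<1$ for all $j$. If the process does not stop, then $\theta_j\to\lambda_1$ and*

$$\sum_j\Big(\frac{\|r_{j+1}\|}{\|r_j\|}-\eta_j\Big)^2<\infty.$$

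*Proof.* Put $\gamma=\lambda_2-\theta_0$. We have $t\ne0$ because $\eta<1$, so Lemma 2 applies. It gives $\beta^2\le(\lambda_n-\lambda_1)D$. Since $\theta^{(\ell)}\ge\lambda_2$ and $D_j\to0$, it also gives $c-\theta\ge\gamma/2$ for large $j$.

The Galerkin condition reads $(c-\theta)\|t\|^2=-t^*r$, and $t^*r=s^*u$. Hence

$$\|t\|\le\frac2\gamma\min(\beta,\|r\|).$$

For $h=u+t$ we now have $(A-\theta I)h=s+d$, with $s\in\mathcal W$ and $d\perp\mathcal W$. Decompose $h=\xi u'+y$ as in the proof of Th. 2. All Ritz values of $\mathcal W$ except $\theta'$ are at least $\lambda_2$, so $\|y\|\le\|s\|/\gamma=\beta\|t\|/\gamma$. With constants independent of $j$, it follows that

$$\|y\|=O(\sqrt D)\,\|r\|,\qquad|\xi|^2=1+\|t\|^2-\|y\|^2=1+O(D).$$

Let $Q$ be the orthogonal projection on $\mathcal W^\perp$. Applying $Q$ to $(A-\theta I)h=s+d$ gives $\xi r'=d-QAy$. Therefore

$$\|r_{j+1}\|/\|r_j\|=\eta_j+O(\sqrt{D_j}),$$

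and (7) proves the summability. In particular $r_j\to0$. The limit of the $\theta_j$ is then an eigenvalue smaller than $\lambda_2$. □

The operator in (2) is a compression of the one in (1). If the latter is positive definite, the condition number of (2) is no larger. In the setting of Th. 4, this advantage comes with no asymptotic loss in the outer residual reduction.

## 6 Conclusions

For the smallest Ritz value of a Hermitian matrix, JDV needs neither a Krylov subspace nor accurate secondary Ritz vectors in order to converge fast. It is enough to restart with a fixed number of the lowest Ritz vectors and to solve the next correction equation exactly. The difference between the two correction equations is then controlled by the decrease of the retained Ritz values, and their total decrease is bounded.

The resulting convergence is superlinear from every start, although the uniform cubic estimate of JD is not recovered. Near a simple smallest eigenvalue the number of cycles depends at most logarithmically on $\kappa$, whereas the number of steps without restart can be proportional to $\kappa$. Replacing $A$ by $-A$ gives the same results for the largest Ritz value.

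The argument rests on monotonicity, so it does not cover interior targets or non-Hermitian matrices. The exact worst-case rate for short cycles also remains open.
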